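# The noisy urn model outside the central domain

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the urn model of Boucheron and Gardy, $k$ balls are thrown into $n$ equiprobable urns, each ball is bad with probability $\mu\in(0,1/2)$, and each urn is charged according to its majority. They showed that the total cost is asymptotically gaussian when $\mu$ is fixed and $k$ is proportional to $n$. We let $k$ and $\mu$ depend arbitrarily on $n$. Assuming that good urns are strictly the cheapest, we give a necessary and sufficient condition for a gaussian limit. We find the limiting cost process in four gaussian domains, and in the Poisson domain where the last errors disappear. The time after which all urns stay good is asymptotically Gumbel, uniformly in $\mu$. The first time at which all urns are good is approximated by a first-passage law of a Poisson system of random walks if and only if $n^22^{-n}\log\frac1{1-2\mu}\to0$. For fixed $\mu$ we compute both tails of this law, which is not Gumbel.

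## 1 Introduction

### From learning curves to learning times

A learner who receives noisy examples of a symmetric boolean function can take a majority vote in each weight class. Boucheron and Gardy [4] modelled the classes by equiprobable urns and the examples by good or bad balls. An urn is *good*, *neutral* or *bad* according as its balance (good balls minus bad balls) is positive, zero or negative. The generalization error is a linear function of the numbers of urns of each type, called the *cost*.

Their main result [4, Theorem 4.2] is a gaussian limit for the cost in the *central domain*, where $k=\alpha n$ with $\alpha$ and $\mu$ fixed. In this domain a positive fraction of the classes is still misclassified. In their conclusion they ask what happens when $k$ and $n$ grow at different rates, suggest a Poisson limit for $k$ of order $n\log n$, and propose to study the time needed to reach a given cost.

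We take up these questions. Put $\gamma=1-2\sqrt{\mu(1-\mu)}$, and suppose that good urns are strictly the cheapest.

- Theorem 4.1 gives the exact range of $(n,k,\mu)$ in which the cost is asymptotically gaussian, and the compound Poisson limits at both ends of this range.
- Theorems 5.1 and 5.2 describe the cost as a process, throughout the gaussian range and in the final Poisson window $k\approx\gamma^{-1}n\log n$.
- Theorem 5.3 treats the first time at which all urns are good, and the time from which they stay good. Its error bounds are uniform in $\mu$, and the condition on $\mu$ for the first time is necessary and sufficient. Theorem 5.4 gives the tails of the new limit law for fixed $\mu$.
- Theorem 5.5 gives a gaussian limit for the time needed to come within $\ell$ of the minimal cost, when $1\ll\ell\ll n$ and $\log(1/\gamma)\le e^{o(n)}$.

### Earlier work on related models

In the central domain, Drmota, Gardy and Gittenberger [6, 7] obtained gaussian limiting processes and fields for urns with an additive valuation, such as the balance. Case II of Theorem 5.1 is in substance theirs. Large deviations of occupancy processes in that domain are studied in [3].

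For a single value of $k$, Mirakhmedov [16] gives normal approximations for very general sums over urns, and Hwang and Janson [12] give an optimal local theorem for the number of occupied urns. The sufficiency part of Theorem 4.1(i) belongs to this circle of results. Our main contribution concerns processes outside the central domain and waiting times, which cannot be read from the law at a single time.

The particle system that we use is a lattice version of the constructions of Brown and Resnick [5] and of Engelke and Kabluchko [8]. The latter prove a limit theorem for maxima of independent copies of a fixed non-lattice Lévy process. We need an approximation in total variation, uniform in $\mu$, and we must also control the whole past of the process.

Other non-monotone collection problems are treated by Attrill and Garoni [1] and by Long [15]. Counting entrances into the target set, as we do for one tail, is a central idea of [15]. For walks without drift, the tail of the time at which all are on the same side of the origin is studied in [2, 11].

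Section 2 recalls the noiseless problem, and Section 3 sets up the model and the basic estimates. Sections 4 and 5 treat the static and dynamic cases. Section 6 lists remaining questions, and Section 7 collects the analytic estimates and standard tools.

## 2 The classical problem: learning without noise

When $\mu=0$, the cost is determined by the number of empty urns. This number is asymptotically normal exactly when $k^2/n\to\infty$ and $ne^{-k/n}\to\infty$, and Poisson limits appear at both ends [13].

An urn never becomes empty again. The time $T$ of exact learning therefore satisfies
$$\{T\le k\}=\{\text{no urn is empty after }k\text{ balls}\}.$$
The Poisson limit then gives the theorem of Erdős and Rényi [9]: $P(T/n-\log n\le x)\to\exp(-e^{-x})$.

With noise, a good urn can be spoiled and this identity fails. The events "all urns are good now", "all urns have been good at some common time" and "all urns are good from now on" will have three different limits.

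## 3 The noisy model and its random walks

We write
$$\sigma=\sqrt{\mu(1-\mu)},\qquad \gamma=1-2\sigma,\qquad r=\mu/\sigma,\qquad\delta=1-2\mu .$$
Then $\sigma=(1-\mu)r$ and $\gamma=(1-\mu)(1-r)^2$, so that
$$\sigma(1-r)^2=r\gamma,\qquad \gamma\le(1-r)^2\le2\gamma,\qquad\delta^2\le2\gamma. \tag{1}$$
Unless otherwise stated, the constants $C$ and those in $O(\cdot)$ do not depend on $n$, $\mu$ or time. They may depend on the costs when these appear.

### 3.1 The cost function

Neutral, bad and good urns have fixed costs $C_0$, $C_1$ and $C_2$. Put $c_0=C_0-C_2$ and $c_1=C_1-C_2$. Let $c(j)$ equal $c_1$, $c_0$ or $0$ according as $j<0$, $j=0$ or $j>0$. We write the cost after $k$ balls as $nC_2+W(k)$, and set
$$\kappa_1=(1-r)c_0+rc_1,\qquad \kappa_2=(1-r)c_0^2+rc_1^2 .$$

We use the standard Poisson embedding [10]. Balls arrive at the jump times $\tau_1<\tau_2<\cdots$ of a Poisson process $N$ of rate $n$. The balances are then independent copies $S^1,\dots,S^n$ of a walk $S$ that jumps by $+1$ at rate $1-\mu$ and by $-1$ at rate $\mu$. Thus
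$$W(k)=X(\tau_k),\qquad\text{where }X(t)=\sum_{i=1}^n c(S^i_t).$$
We denote by $N_1(t)$ the number of jumps of $S$ up to time $t$, and by $U(t)$ the number of urns that are not good.

### 3.2 The state of one urn

Let $Y$ be the symmetric walk that jumps at rate $\sigma$ in each direction. Its law is given by the modified Bessel functions: $p_t(j)=P(Y_t=j)=e^{-2\sigma t}I_j(2\sigma t)$. Comparing the weights of paths gives the formula of [4] for the balance,
$$P(S_t=j)=e^{-\gamma t}r^{-j}p_t(j). \tag{2}$$
Define
$$q_0(t)=P(S_t=0),\qquad q(t)=P(S_t\le0),\qquad h(t)=Ec(S_t).$$
The following estimates are proved in Section 7.1.

**Lemma 3.1.** *For all $t>0$ the following hold.*

*(a) We have $p_t(j)\le p_t(0)$, $q_0(t)\le C(1+t)^{-1/2}$, and*
$$(1-r)\sum_{j\in\mathbb Z}r^{|j|}\Big(1-\frac{p_t(j)}{p_t(0)}\Big)\le\frac C{\gamma t}.$$

*(b) We have $q'\le-\gamma q$, and*
$$\max\Big\{\frac{e^{-\gamma t}}{C\sqrt{1+\gamma t}},\ \frac12-2\sqrt{\gamma t}\Big\}\le q(t)\le e^{-\gamma t}.$$

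*(c) We have $h'(t)=-q_0(t)\big(\kappa_1\gamma/(1-r)+O(1/t)\big)$.*

*(d) There is an absolute constant $A_0$ such that, for $\gamma t\ge A_0$, we have $q_0\le2(1-r)q$ and*
$$\frac{q_0}{(1-r)q}=1+O\Big(\frac1{\gamma t}\Big),\qquad \frac hq=\kappa_1+O\Big(\frac1{\gamma t}\Big),\qquad \frac{h'}{\gamma q}=-\kappa_1+O\Big(\frac1{\gamma t}\Big).$$

Taking $c_0=c_1=1$ in (d) and integrating, we get
$$q(t+s/\gamma)=q(t)\exp\big(-s+O(s/(\gamma t))\big)\qquad(\gamma t\ge A_0,\ s\ge0). \tag{3}$$

For $n\ge2$, define $a_n$ by $nq(a_n)=1$. By (b), $\frac12\log n\le\gamma a_n\le\log n$ for large $n$, uniformly in $\mu$. If $\mu$ stays away from $0$, then (1), (d) and $p_t(0)\sim(4\pi\sigma t)^{-1/2}$ give
$$\gamma a_n=\log n-\tfrac12\log\log n-\tfrac12\log(4\pi r)+o(1). \tag{4}$$

### 3.3 The last urns to be learned

We define an infinite measure $\nu$ on right-continuous paths $\omega:\mathbb R\to\mathbb Z$. Give the event $\omega(0)=j$ mass $(1-r)r^{-j}$. From there, run $j+S_{s/\gamma}$ forward in time and, independently, $j+Y_{s/\gamma}$ backward in time. By (2),
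$$r^{-i}P(S_{u/\gamma}=j-i)=e^{-u}r^{-j}p_{u/\gamma}(i-j).$$
It follows that, for every real $s$,
$$\nu(\omega(s)=j)=e^{-s}(1-r)r^{-j},$$
and that after time $s$ the path moves like $S_{\cdot/\gamma}$. A time shift by $s$ therefore multiplies $\nu$ by $e^{-s}$.

Let $H_x$ be the set of paths that are $\le0$ at some time $s\ge x$. From $j>0$, the walk $S$ reaches $0$ with probability $r^{2j}$. Hence
$$\nu(H_x,\ \omega(x)=j)=e^{-x}(1-r)r^{|j|},\qquad\nu(H_x)=(1+r)e^{-x}. \tag{5}$$

Let $\Pi$ be a Poisson process of paths with intensity $\nu$, and put
$$Z(s)=\sum_{\omega\in\Pi}c(\omega(s)).$$
By (5), only finitely many paths contribute to $Z$ on any half-line $[x,\infty)$.

**Lemma 3.2.** *Let $P_t$ be the law of $(S_{t+s/\gamma})_{s\ge0}$, where $\gamma t\ge A_0$. As measures on paths indexed by $s\ge0$, the restrictions of $P_t/q(t)$ and $\nu$ to $H_0$ differ by at most $C/(\gamma t)$ in total variation.*

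*Proof.* The two measures have the same transition probabilities. By (2), the density of $P_t/q(t)$ with respect to $\nu$ is
$$\frac{q_0(t)}{(1-r)q(t)}\cdot\frac{p_t(\omega(0))}{p_t(0)}.$$
Apply (5) and Lemma 3.1(a), (d). ∎

### 3.4 Changes of type

**Lemma 3.3.** *For $u\le1/\gamma$, an urn changes type during $[t,t+u]$ with probability at most $8q_0(t)\sqrt u$. For $\varepsilon\le1$, the paths that change type during $[s,s+\varepsilon]$ have $\nu$-measure at most $12e^{-s}\sqrt\varepsilon$.*

*Proof.* Let $M=\max_{v\le u}S_v$. Doob's inequality and (1) give $EM\le\delta u+2\sqrt u\le(2+\sqrt2)\sqrt u$.

For $j\ge1$, the walk started at $-j$ reaches $0$ within time $u$ with probability $P(M\ge j)$. Reflecting the path up to its first visit to $0$ shows that the corresponding probability from $j$ is $r^{2j}P(M\ge j)$. Since $P(S_t=j)\le r^{-j}q_0(t)$ for all $j\in\mathbb Z$, the probability of a change is at most
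$$q_0(t)\Big(\min(1,u)+2\sum_{j\ge1}r^jP(M\ge j)\Big)\le8q_0(t)\sqrt u .$$
For $\nu$, replace $q_0(t)$ by $e^{-s}(1-r)$, take $u=\varepsilon/\gamma$, and use (1). ∎

The next lemma bounds the probability that the cost becomes small too early.

**Lemma 3.4.** *Let $D[a,b]$ be the event that $U(t)\le nq(t)/4$ for some $t\in[a,b]$. Then*
$$P(D[a,b])\le C\Big(1+\log\frac{1+b}{1+a}\Big)e^{-n/C}\qquad(0\le a\le b\le1/\gamma),$$
$$P(D[1/\gamma,b])\le Ce^{-nq(b)/16}\qquad(b\ge1/\gamma,\ nq(b)\ge1).$$

*Proof.* Put $\Delta(t)=\min(1+t,1/\gamma)$. Then $q_0(t)\sqrt{\Delta(t)}\le Cq(t)$. This follows from Lemma 3.1(a), (b) when $\gamma t\le A_0$, and from (d) and (1) otherwise.

By Lemma 3.3, there is an absolute $\varepsilon_0\in(0,1)$ such that an urn is not good at any time of $[t,t+\varepsilon_0\Delta(t)]$ with probability at least $q(t)/2$. Since $q$ decreases, Chernoff's bound gives
$$P(D[t,t+\varepsilon_0\Delta(t)])\le e^{-nq(t)/16}.$$

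Cover the given interval by consecutive intervals of this form. Below $1/\gamma$ we have $q(t)\ge1/C$, and each step multiplies $1+t$ by at least $1+\varepsilon_0/2$. This proves the first bound. Above $1/\gamma$, each step divides $q$ by at least $e^{\varepsilon_0}$. The total is then at most $\sum_{i\ge0}\exp(-nq(b)e^{\varepsilon_0i}/16)$, which proves the second. ∎

### 3.5 Urns with few balls

For small times we remove a linear term and use
$$f^*(t)=c(S_t)-c_0+c_0N_1(t).$$
Its copies in the $n$ urns satisfy $\sum_if_i^*(\tau_k)=W(k)-(n-k)c_0$.

Call a ball *special* unless it is both good and the first in its urn. The process $f^*$ starts at $0$ and moves, by bounded jumps, only at special balls. For an interval $J\subset[0,t]$ with $t\le1$, let $Q_J$ count the special balls received by one urn during $J$. Its mean is at most $|J|(\mu+t)$, and its second and third factorial moments are at most $|J|^2$ and $|J|^3$. Hence
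$$EQ_J^3\le C|J|(\mu+t). \tag{6}$$

We have $f^*(t)=c_1$ if the urn holds a single ball and it is bad. We have $f^*(t)=c_0$ if it holds two balls and both are good. All other contents that include a special ball contribute $O(\mu t^2+t^3)$, both to the probability and to $E\sup_{[0,t]}|f^*|^2$.

## 4 The static case

Let $n\to\infty$, and let $k=k_n\ge1$ and $\mu=\mu_n\in(0,1/2)$ be arbitrary. Put $\alpha=k/n$ and
$$v=n\big(\operatorname{Var}c(S_\alpha)-\alpha h'(\alpha)^2\big).$$
For fixed $\alpha$ and $\mu$, this is the variance in [4, Theorem 4.2], except that the copy we consulted prints the last term with a plus sign. The classical variance $n(e^{-\alpha}-e^{-2\alpha}-\alpha e^{-2\alpha})$ of the number of empty urns confirms the minus sign.

Below, the symbols $\mathrm{Po}(\cdot)$ in a sum denote independent Poisson variables.

**Theorem 4.1.** *Assume $c_0,c_1>0$.*

*(i) If*
$$k\mu+k^2/n\to\infty\qquad\text{and}\qquad nq(\alpha)\to\infty, \tag{7}$$
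*then $(W(k)-nh(\alpha))/\sqrt v\Rightarrow\mathcal N(0,1)$. If (7) fails, no centering and scaling of $W(k)$ converges to $\mathcal N(0,1)$.*

*(ii) If $k\to\infty$, $k^2/(2n)\to\lambda_0<\infty$ and $k\mu\to\lambda_1<\infty$, then*
$$W(k)-(n-k)c_0\Rightarrow c_0\mathrm{Po}(\lambda_0)+c_1\mathrm{Po}(\lambda_1).$$

*(iii) If $\gamma(\alpha-a_n)\to x\in(-\infty,\infty]$ and $r\to r_*$, then*
$$W(k)\Rightarrow c_0\mathrm{Po}((1-r_*)e^{-x})+c_1\mathrm{Po}(r_*e^{-x}).$$

*Proof.* We use Sections 5.1 and 5.2, which do not depend on this theorem.

For (ii), Section 3.5 and the Poisson limit of multinomial counts show that $\sum_if_i^*(\alpha)$ has the stated limit. By (6), the probability that some special ball arrives during $[(1-\varepsilon)\alpha,(1+\varepsilon)\alpha]$ is $O(\varepsilon)$. Since $\tau_k/\alpha\to1$ in probability, we may replace $\alpha$ by $\tau_k$.

For (iii) with $x$ finite, (11) below gives $\gamma(\tau_k-a_n)\to x$ in probability. By Theorem 5.2 and Lemma 3.3, we can couple so that $W(k)=Z(x)$ with probability tending to $1$. The law of $Z(x)$ is that of $c_0\mathrm{Po}((1-r)e^{-x})+c_1\mathrm{Po}(re^{-x})$. If $x=\infty$, then for each fixed $A$ we have $\tau_k\ge a_n+A/\gamma$ with probability tending to $1$. By (5), $Z$ vanishes on $[A,\infty)$ with probability at least $1-2e^{-A}$.

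Under (7), every subsequence has a further subsequence in one of the four cases of Theorem 5.1. The proof of that theorem shows that $v/b_n^2$ tends to the limiting variance at the point where $t_n(s)=\alpha$. This variance is clearly positive in cases I, III and IV. In case II it equals $\operatorname{Var}(c(S_a)-h'(a)N_1(a))$, which is positive because $c(S_a)$ is bounded and nonconstant while $N_1(a)$ is unbounded. This proves sufficiency.

If (7) fails, then along a subsequence either $k$ is bounded, or (ii) applies, or (iii) applies. For the last alternative, note that $q'\le-\gamma q$ forces $\gamma(\alpha-a_n)$ to be bounded below when $nq(\alpha)$ is bounded. In each case $W(k)$ has an atom whose mass is bounded away from zero, and this excludes a continuous limit. ∎

## 5 The dynamic case

### 5.1 The four gaussian domains

Let $B$ be a standard Brownian motion and $\Phi$ the normal distribution function. For $u\ge0$ define
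$$R_\mu(u)=(1-r)\sum_{j\ge0}r^jc(-j)\,Ec(S_{u/\gamma}-j)\qquad(0\le\mu<1/2),$$
$$R_{1/2}(u)=c_1^2\big(\Phi(-\sqrt{2u})+\tfrac12e^{-u}\big).$$

**Theorem 5.1.** *Let $c_0,c_1$ be real, let $n\to\infty$, $\alpha=k_n/n$ and $\mu_n\to\mu_*\in[0,1/2]$. In cases I–III put $t_n(s)=\alpha s$ for $s>0$. In case IV put $t_n(s)=\alpha+s/\gamma$ for $s\in\mathbb R$. On each compact interval of values of $s$, the process*
$$V_n(s)=\frac{W(\lfloor nt_n(s)\rfloor)-nh(t_n(s))}{b_n}$$
*converges weakly in the Skorokhod space to a centered continuous gaussian process. Its covariance $\Gamma(s,s')$, for $s\le s'$, is as follows.*

*I. If $\alpha\to0$, $b_n^2=k\mu+k^2/n\to\infty$ and $\mu/(\mu+\alpha)\to\lambda$, then*
$$\Gamma=\lambda(1-\mu_*)c_1^2\,s+\tfrac12(1-\lambda)c_0^2\,s^2.$$

*II. If $\alpha\to a\in(0,\infty)$ and $b_n^2=n$, then, with $S$ and $h$ taken at $\mu_*$,*
$$\Gamma=\operatorname{Cov}(c(S_{as}),c(S_{as'}))-as\,h'(as)h'(as').$$

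*III. If $\alpha\to\infty$, $\gamma\alpha\to\beta\in[0,\infty)$ and $b_n^2=n$, then*
$$\Gamma=c_1^2\operatorname{Cov}\big(\mathbf 1\{B_s<-s\sqrt{2\beta}\},\ \mathbf 1\{B_{s'}<-s'\sqrt{2\beta}\}\big).$$

*IV. If $\gamma\alpha\to\infty$ and $b_n^2=nq(\alpha)\to\infty$, then*
$$\Gamma=e^{-s}R_{\mu_*}(s'-s).$$

In case IV, the limit multiplied by $e^{s/2}$ is stationary. For fixed $\mu$, this case covers all $k$ with $k/n\to\infty$ and $a_n-k/n\to\infty$.

*Proof.* Fix a compact interval $K$. Constants may now depend on $K$ and on the sequence of parameters. Take $f=f^*$ in case I and $f(t)=c(S_t)$ otherwise. Put $g=Ef$ and
$$G_n(s)=b_n^{-1}\sum_{i=1}^n\big(f_i(t_n(s))-g(t_n(s))\big).$$

*Tightness.* We check the hypotheses of Section 7.2 for $\xi_n(s)=f(t_n(s))/b_n$.

First, $nE\sup_K|\xi_n|^3=O(1/b_n)$. This follows from (6) in case I, from boundedness in cases II and III, and from Lemma 3.2 and (3) in case IV.

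Next, let $J\subset K$ have small length $\varepsilon$. Then
$$nE\sup_{s,s'\in J}|\xi_n(s)-\xi_n(s')|^2\le C\sqrt\varepsilon .$$
In case I this follows from (6). In cases II and III, use Lemma 3.3 with $u=\varepsilon\alpha$, and Lemma 3.1(a). In case IV, use Lemma 3.3 with $u=\varepsilon/\gamma$, the bound $q_0\le2(1-r)q$, and (3).

*Covariance of $G_n$.* In case I, Section 3.5 gives
$$\operatorname{Cov}(f(\alpha s),f(\alpha s'))=c_1^2\mu\alpha s+\tfrac12c_0^2(1-\mu)^2\alpha^2s^2+o(\mu\alpha+\alpha^2).$$
Since $(1-\lambda)\mu_*=0$, the covariance of $G_n$ tends to $\lambda c_1^2s+\frac12(1-\lambda)c_0^2s^2$.

In case II it tends to the first term of $\Gamma$, by continuity in $(t,\mu)$.

In case III we have $\delta\sqrt\alpha\to\sqrt{2\beta}$. The finite-dimensional laws of $S_{\alpha s}/\sqrt\alpha$ therefore tend to those of $B_s+s\sqrt{2\beta}$, and the covariance tends to $\Gamma$.

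In case IV, Lemma 3.2 and (3) show that the covariance is $e^{-s}R_{\mu_n}(s'-s)+o(1)$. The function $R_\mu(u)$ is continuous in $\mu$ on $[0,1/2)$. As $\mu\to1/2$, the variable $(1-r)j$ under the weights $(1-r)r^j$ tends to a standard exponential variable $\mathcal E$. The variable $(1-r)S_{u/\gamma}$ tends to an independent $\zeta\sim\mathcal N(2u,2u)$. Hence
$$R_\mu(u)\to c_1^2P(\zeta<\mathcal E)=c_1^2\big(P(\zeta\le0)+E[e^{-\zeta};\zeta>0]\big)=R_{1/2}(u).$$

Thus $G_n$ converges to a continuous gaussian process $G$ in all four cases.

*Return to a fixed number of balls.* Define $\tilde s$ by $t_n(\tilde s)=\tau_{\lfloor nt_n(s)\rfloor}$. Kolmogorov's inequality gives
$$\sup_K|t_n(\tilde s)-t_n(s)|=O_P(\sqrt{\alpha/n}). \tag{8}$$
So $\sup_K|\tilde s-s|$ is $O_P(k^{-1/2})$ in cases I–III. In case IV it is $O_P(\sqrt{\log n/n})$, since $\gamma\alpha\le\log n$. Convergence of $G_n$ on a slightly larger interval now gives, uniformly on $K$,
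$$V_n(s)=G_n(s)+\frac n{b_n}\big(g(t_n(\tilde s))-g(t_n(s))\big)+o_P(1). \tag{9}$$

In case III, Lemma 3.1(a), (c) gives $h'=O(1/\alpha)$ in the relevant range. By (8), the middle term of (9) is $O_P(\alpha^{-1/2})$. In case IV we have $h'=O(\gamma q(\alpha))$, so this term is
$$O_P\big(\gamma\sqrt{\alpha q(\alpha)}\big)=O_P\big(\sqrt{\gamma\alpha e^{-\gamma\alpha}}\big).$$
It vanishes in both cases, and the same bounds give $n\alpha h'(\alpha)^2=o(b_n^2)$.

In cases I and II, put $B_n(s)=(N(\alpha s)-ks)/\sqrt k$. This process converges to a Brownian motion, and
$$n(t_n(\tilde s)-t_n(s))=-\sqrt k\,(B_n(s)+o_P(1)).$$
The function $\sqrt k\,g'(\alpha s)/b_n$ converges locally uniformly to a continuous function $\chi(s)$. In case II, $\chi(s)=\sqrt a\,h'(as)$. In case I we have $g'(t)=\mu c_1+O(t)$, so $\chi=c_1\sqrt{\lambda\mu_*}$. Hence
$$V_n=G_n-\chi B_n+o_P(1).$$
The pair $(G_n,B_n)$ is jointly asymptotically gaussian by Lyapunov's theorem, with cross-covariance determined by
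$$\operatorname{Cov}(f(t),N_1(t'))=\min(t,t')\,g'(t). \tag{10}$$
For $t'=t$, (10) follows by differentiating the Poisson weights in $g(t)$. For $t'<t$, condition on $N_1(t)$ and on the sequence of labels. For $t'>t$, use independent increments.

The limiting covariance of $V_n$ is therefore $\operatorname{Cov}(G(s),G(s'))-s\chi(s)\chi(s')$, which is $\Gamma$. Finally, (10) shows that $n(\operatorname{Var}f(\alpha)-\alpha g'(\alpha)^2)=v$ for either choice of $f$. This justifies the use of $v$ in Theorem 4.1. ∎

### 5.2 The Poisson domain

Near the time $a_n$, the whole future of the cost can be coupled exactly with $Z$.

**Theorem 5.2.** *For $n\ge3$, $0<\mu<1/2$ and $0\le A\le\log\log n$, there is a coupling such that*
$$P\big(X(a_n+s/\gamma)=Z(s)\text{ for all }s\ge-A\big)\ge1-C\,\frac{(1+A)e^A}{\log n}.$$
*Moreover,*
$$P\Big(\sup_{t\le2a_n}\gamma\,|N(t)/n-t|>n^{-1/3}\Big)\le2n^{-1/3}\log n. \tag{11}$$

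*Proof.* For the first assertion we may assume that $n$ is large. Put $t=a_n-A/\gamma$. Then $\gamma t\ge\frac13\log n$, and (3) gives $nq(t)=e^A(1+O(A/\log n))$. By Lemma 3.2, the measures $nP_t$ and $e^A\nu$ differ on $H_0$ by $O((1+A)e^A/\log n)$. After a time shift, the second of these is the restriction of $\nu$ to $H_{-A}$.

Only urns whose path lies in this set contribute to the cost after time $t$. Each urn does so independently, with probability $O(e^A/n)$. The couplings of Section 7.3 complete the proof, with an additional error $O(e^{2A}/n)$.

The bound (11) follows from Kolmogorov's inequality and $\gamma^2a_n\le\log n$. ∎

### 5.3 The time of exact learning

From now on $c_0,c_1>0$. For $\ell\ge0$ define
$$T(\ell)=\min\{k:W(k)\le\ell\},\qquad L(\ell)=\min\{k:W(k')\le\ell\text{ for all }k'\ge k\}.$$
The analogues of $T(0)$ and $L(0)$ for the limit process are
$$T^*=\inf\{s:Z(s)=0\},\qquad L^*=\sup\{s:Z(s)>0\}.$$
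Let $F_\mu$ be the distribution function of $T^*$. It does not depend on the costs. By (5),
$$P(L^*\le x)=\exp(-(1+r)e^{-x}).$$

By Lemma 3.3, the paths that stay $\le0$ throughout $[s,s+1/576]$ have measure at least $e^{-s}/2$. Covering $(-\infty,x]$ by such intervals gives
$$F_\mu(x)\le C\exp(-e^{-x}/2)\qquad(x\le0). \tag{12}$$
Since also $T^*\le L^*$, the laws $F_\mu$ form a tight family on $\mathbb R$.

**Theorem 5.3.** *Assume $c_0,c_1>0$, and put*
$$\epsilon_n=\frac{(\log\log n)^2}{\log n},\qquad\Lambda=n^22^{-n}\log(1/\gamma).$$
*There is an absolute constant $C$ such that, for all $n\ge3$ and $0<\mu<1/2$,*
$$\sup_x\Big|P\big(\gamma(L(0)/n-a_n)\le x\big)-\exp(-(1+r)e^{-x})\Big|\le C\epsilon_n, \tag{13}$$
*and*
$$\frac{\min(1,\Lambda)}C-C\epsilon_n\ \le\ \sup_x\Big|P\big(\gamma(T(0)/n-a_n)\le x\big)-F_\mu(x)\Big|\ \le\ C(\Lambda+\epsilon_n). \tag{14}$$
*In particular, the distance in (14) tends to zero as $n\to\infty$ if and only if $\Lambda\to0$.*

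The condition holds for every fixed $\mu$, and $a_n$ is then given by (4). Since $\gamma\le\delta^2\le2\gamma$, it is equivalent to the condition in the abstract. The term $\Lambda$ accounts for the possibility that all votes are correct by chance, before the drift has any effect.

*Proof.* We may assume that $n$ is large. Define $A$ by $e^A=16\log\log n$, and put $t_*=a_n-A/\gamma$ and $\tilde T=\tau_{T(0)}$.

*The final window.* By Theorem 5.2, (5) and (12), the following all hold outside an event of probability $O(\epsilon_n)$:

- the coupling succeeds;
- the supremum in (11) is at most $n^{-1/3}$;
- $-A<T^*\le L^*\le\log\log n$.

When they hold, $|\gamma(L(0)/n-a_n)-L^*|\le n^{-1/3}$. If also $\tilde T>t_*$, the same bound holds for $T(0)$ and $T^*$.

Some path changes type at each of the times $T^*$ and $L^*$. By Lemma 3.3, either time falls in a given subinterval of $[-A,\infty)$ of length $2n^{-1/3}$ with probability $O(e^An^{-1/6})$. This proves (13), and reduces the upper bound in (14) to
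$$P(\tilde T\le t_*)\le C(\Lambda+1/\log n). \tag{15}$$

*Upper bound for early success.* Since $nq(t_*)\ge e^A$, Lemma 3.4 bounds the probability that $U$ vanishes in $[1/\gamma,t_*]$ by $C/\log n$. Put $t_0=\max(1,1/(\gamma n^2))$. The same lemma gives the bound $Ce^{-n/C}\log n$ for $[0,1]\cup[t_0,1/\gamma]$.

If $t_0>1$, cover $[1,t_0]$ by at most $1+2n^2\log(1/\gamma)$ intervals $[t,t+t/n^2]$ with $t\le t_0$. By Lemmas 3.1 and 3.3, an urn is good at some time of such an interval with probability at most
$$1-q(t)+8q_0(t)\sqrt t/n\le\tfrac12+C/n .$$
By independence, $U$ vanishes in the interval with probability at most $C2^{-n}$. Summing proves (15).

*Lower bound for early success.* We may assume that $\eta=\min(1,\Lambda)\ge1/\log n$. Then $\gamma^{-1/2}\ge n^6$ for large $n$. Put
$$M=\lfloor\eta2^{n-1}\rfloor,\qquad s_i=n^4e^{i/n^2}\quad(1\le i\le M).$$
We have $s_M\le n^4\gamma^{-1/2}$. Hence all the times $s_i$, and all their positive differences, lie in $[n^2,1/(\gamma n^2)]$. For $t$ in this range, the Berry–Esseen theorem gives
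$$\sup_y|P(S_t\le y)-\Phi(y/\sqrt t)|\le C/\sqrt t+\delta\sqrt t\le C/n .$$

For $i<j$, replace the independent variables $S_{s_i}$ and $S_{s_j}-S_{s_i}$ by centered gaussian variables, one at a time. The event $\{S_{s_i}>0,\ S_{s_j}>0\}$ is a half-line in each variable when the other is fixed. The gaussian quadrant formula therefore gives, for $i\le j$,
$$P(S_{s_i}>0,\ S_{s_j}>0)=\psi\Big(\frac{j-i}{n^2}\Big)+O(1/n),\qquad \psi(u)=\frac12-\frac{\arccos e^{-u/2}}{2\pi}\ge\frac14 .$$

Since $\arccos e^{-u/2}\ge\sqrt{1-e^{-u}}$, we have
$$\psi(d/n^2)^n\le2^{-n}\exp\big(-\min(\sqrt d,n)/C\big).$$
For $d>n^3$ we also have $\psi(d/n^2)^n\le C4^{-n}$. As $M\le2^n$, it follows that $\sum_{d=0}^M\psi(d/n^2)^n\le C2^{-n}$.

Let $Q$ count the indices $i$ with $U(s_i)=0$. The preceding estimates give $EQ\ge M2^{-n}/C$ and $EQ^2\le CM2^{-n}$. By the Cauchy–Schwarz inequality,
$$P(\tilde T\le1/\gamma)\ge P(Q>0)\ge\eta/C .$$
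On this event, outside the exceptional event of (11),
$$\gamma(T(0)/n-a_n)\le2-\tfrac12\log n\le-A.$$
But $F_\mu(-A)\le C/\log n$ by (12). This proves the lower bound in (14). ∎

### 5.4 The tails of the limit law

**Theorem 5.4.** *For fixed $\mu\in(0,1/2)$,*
$$1-F_\mu(x)\sim\frac{e^{-x}}{\sqrt{\pi rx}}\quad(x\to+\infty),\qquad F_\mu(x)\sim\frac{\exp(-e^{-x})}{1-r}\quad(x\to-\infty).$$
*In particular, $F_\mu$ is not a Gumbel law of any location or scale.*

*Proof.* Constants may depend on $\mu$ in this proof.

*Right tail.* Let $\rho(u)=\nu(\omega\le0\text{ on }[-u,0])$. By the backward description of $\nu$ and the reflection principle,
$$\rho(u)=(1-r)\sum_{j\ge0}r^jP(-j-1\le Y_{u/\gamma}\le j).$$
The probability in the sum is at most $2(j+1)p_{u/\gamma}(0)$, and is equivalent to this bound as $u\to\infty$. Dominated convergence and (1) give
$$\rho(u)\sim\frac{2p_{u/\gamma}(0)}{1-r}\sim(\pi ru)^{-1/2}.$$

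If $T^*>x$, some path is $\le0$ at time $x$. Either it is $\le0$ throughout $[\log x,x]$, or a second path belongs to $H_{\log x}$. Counting paths and pairs of paths gives
$$1-F_\mu(x)\le e^{-x}\rho(x-\log x)+(1+r)e^{-x}/x .$$

Conversely, fix $A>0$ and let $E$ be the set of paths that are $\le0$ on $[-A,x]$. Then $\nu(E)=e^{-x}\rho(x+A)$. With probability at least $1-F_\mu(-A)-\nu(E)$, at every time $s\le-A$ some path of $\Pi\setminus E$ is $\le0$. Since $\Pi\setminus E$ is independent of $\Pi\cap E$,
$$1-F_\mu(x)\ge(1-e^{-\nu(E)})\big(1-F_\mu(-A)-\nu(E)\big).$$
Let $x\to\infty$ and then $A\to\infty$. This proves the first estimate. Its factor $x^{-1/2}$ rules out every Gumbel law.

*Left tail.* Call $s$ an *entrance* if a path jumps from $0$ to $1$ at time $s$ while all other paths are positive. Almost surely, $T^*$ is the first entrance. Under $\nu$, jumps from $0$ to $1$ have intensity
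$$e^{-s}(1-r)(1-\mu)/\gamma=e^{-s}/(1-r).$$
By the Mecke formula, entrances have intensity $e^{-s}\exp(-e^{-s})/(1-r)$. Integrating gives $F_\mu(x)\le\exp(-e^{-x})/(1-r)$.

Now let $x\to-\infty$ and put $\varepsilon=e^{3x/4}$. Since $\varepsilon e^{-x}\to\infty$, the interval $[x-\varepsilon,x]$ carries a fraction $1-o(1)$ of this integral.

By the Mecke formula again, the configuration at an entrance $s$ in this interval consists of one path at $1$ and independent Poisson numbers of paths at the sites $j\ge1$, with means $e^{-s}(1-r)r^{-j}$. These paths continue independently. A further entrance by time $x$ requires a path starting at some $j$ to make at least $j+1$ jumps. Its probability is at most
$$\frac{(\varepsilon/\gamma)^2}2+\sum_{j\ge1}e^{-s}r^{-j}\frac{(\varepsilon/\gamma)^{j+1}}{(j+1)!}=O(e^{-x}\varepsilon^2)=o(1).$$

The expected number of entrances in $[x-\varepsilon,x]$ that are not followed by another one by time $x$ is thus $(1-o(1))\exp(-e^{-x})/(1-r)$. There is at most one such entrance, and its existence implies $T^*\le x$. ∎

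### 5.5 The time to reach an intermediate cost

**Theorem 5.5.** *Assume $c_0,c_1>0$, $\ell\to\infty$, $\ell=o(n)$ and $\log(1/\gamma)\le e^{o(n)}$. Let $\alpha$ be the largest solution of $nh(\alpha)=\ell$. Then*
$$\gamma\sqrt{\kappa_1\ell/\kappa_2}\,\big(T(\ell)/n-\alpha\big)\Rightarrow\mathcal N(0,1),$$
*and $\gamma\sqrt\ell\,(L(\ell)-T(\ell))/n\to0$ in probability.*

*Proof.* By passing to subsequences, we may assume that $\mu_n$ converges. Since $q(\alpha)$ is of order $\ell/n\to0$, Lemma 3.1 gives $\gamma\alpha\to\infty$ and $m:=nq(\alpha)\sim\ell/\kappa_1$. We are in case IV of Theorem 5.1, whose proof does not require $n\alpha$ to be an integer.

Fix a large $A$. By Lemma 3.4 and the assumption on $\gamma$, with probability tending to $1$ we have $U(t)>e^Am/4$ for all $t\le\alpha-A/\gamma$. Hence $X(t)>\ell$ at those times.

By Lemma 3.2, the expected number of urns that fail to be good at some time after $\alpha+A/\gamma$ is at most $3e^{-A}m$ for large $n$. So $X\le\ell$ at all those times, except with probability $O(e^{-A})$.

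For $|s|\le A$, Lemma 3.1(d) and (3) give, uniformly,
$$X(\alpha+s/\gamma)-\ell=\sqrt m\,G_n(s)-m\kappa_1(1-e^{-s})(1+o(1)).$$
With probability tending to $1$, this has the sign of $-s$ whenever $m^{-1/4}\le|s|\le A$. For $|s|\le m^{-1/4}$ we have $G_n(s)=G_n(0)+o_P(1)$ uniformly. As $A$ is arbitrary, both $\tau_{T(\ell)}$ and $\tau_{L(\ell)}$ equal
$$\alpha+\frac{G_n(0)+o_P(1)}{\gamma\kappa_1\sqrt m}.$$

We have $G_n(0)/\sqrt{\kappa_2}\Rightarrow\mathcal N(0,1)$, because $R_\mu(0)=\kappa_2$. Replacing these times by $T(\ell)/n$ and $L(\ell)/n$ causes an error $O_P(\sqrt{\alpha/n})$. It is negligible, since $\gamma^2\ell\alpha/n=O(\gamma\alpha e^{-\gamma\alpha})$. ∎

## 6 Conclusion and extensions

When good urns are strictly the cheapest, the gaussian law of Boucheron and Gardy extends exactly to the range (7). The Poisson behavior that they anticipated appears at the sample size $na_n$. For fixed $\mu$ and $k=n(a_n+x/\gamma)$, the three events of Section 2 have the following limiting probabilities.

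| Event | Limit |
|---|---|
| All urns are good from ball $k$ on | $\exp(-(1+r)e^{-x})$ |
| All urns are good at ball $k$ | $\exp(-e^{-x})$ |
| All urns have been good together by ball $k$ | $F_\mu(x)$ |

We have no closed form for $F_\mu$. We have not determined the law of $T(0)$ when $\Lambda$ does not tend to zero, and we do not claim that the rate $\epsilon_n$ is optimal. Unequal urn probabilities, such as the binomial weights induced by uniform examples on the cube, are not treated here.

## 7 Appendix

### 7.1 Proof of Lemma 3.1

(a) Put $z=2\sigma t$. Fourier inversion gives
$$p_t(j)=\frac1{2\pi}\int_{-\pi}^\pi\cos(j\theta)\,e^{-z(1-\cos\theta)}\,d\theta .$$
On this interval, $2\theta^2/\pi^2\le1-\cos\theta\le\theta^2/2$, and $1-\cos j\theta\le j^2\theta^2/2$. So $p_t(0)$ is of exact order $(1+z)^{-1/2}$, and
$$0\le1-\frac{p_t(j)}{p_t(0)}\le\frac{Cj^2}{\sigma t}. \tag{16}$$
The bound on the sum follows from
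$$(1-r)\sum_{j\in\mathbb Z}j^2r^{|j|}=\frac{2r(1+r)}{(1-r)^2}\le\frac{4\sigma}\gamma .$$
The bound on $q_0$ follows by inversion from $|Ee^{i\theta S_t}|=e^{-t(1-\cos\theta)}$.

(c) Put $q_-=q-q_0$ and $e(t)=\sigma(1-p_t(1)/p_t(0))$. By (16), $0\le e(t)\le C/t$. The forward equations and (2) give
$$q'=\mu P(S_t=1)-(1-\mu)q_0=-q_0\Big(\frac\gamma{1-r}+e(t)\Big), \tag{17}$$
$$q_-'=\mu q_0-(1-\mu)P(S_t=-1)=-q_0\Big(\frac{r\gamma}{1-r}-e(t)\Big).$$
Now use $h=c_0q+(c_1-c_0)q_-$.

(d) By (2), $q=q_0\sum_{j\ge0}r^jp_t(j)/p_t(0)$. Part (a) then gives
$$\Big(1-\frac C{\gamma t}\Big)\frac{q_0}{1-r}\le q\le\frac{q_0}{1-r}. \tag{18}$$
Together with (c) and $h=c_1q+(c_0-c_1)q_0$, this proves (d).

(b) Equations (17) and (18) give $q'\le-\gamma q$, and hence $q\le e^{-\gamma t}$.

For $\gamma t\ge A_0$, use $q\ge q_0/(2(1-r))$, the lower bound on $p_t(0)$, and $(1-r)^2(1+\sigma t)\le1+\gamma t$. This gives the first lower bound, which extends to $\gamma t<A_0$ by monotonicity.

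Finally, by the symmetry of $Y$,
$$q(t)\ge\tfrac12e^{-\gamma t}Er^{|Y_t|}\ge\tfrac12\big(1-\gamma t-(1-r)E|Y_t|\big)\ge\tfrac12\big(1-\gamma t-\sqrt{2\gamma t}\big).$$
This proves the second lower bound for $\gamma t\le1$. For larger $t$ it is trivial. ∎

### 7.2 A functional central limit theorem

We use the following special case of the bracketing theorem [17, Theorem 2.11.9]. Let $\xi_n$ be càdlàg processes on a compact interval $K$. Suppose that:

- $nE\sup_K|\xi_n|^3\to0$;
- $nE\sup_{s,s'\in J}|\xi_n(s)-\xi_n(s')|^2\le C|J|^{1/2}$ for all sufficiently short intervals $J\subset K$, uniformly in large $n$;
- $n\operatorname{Cov}(\xi_n(s),\xi_n(s'))$ converges for all $s,s'$.

Then the centered sum of $n$ independent copies of $\xi_n$ converges weakly, for the uniform norm, to a continuous gaussian process with the limiting covariance. Here the bracketing numbers are $O(\varepsilon^{-4})$, and the marginals converge by Lyapunov's theorem.

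### 7.3 Poisson processes

Take $n$ independent points with a common law, and keep those that fall in a set of probability $p$. They can be coupled with a Poisson process of the same mean measure, with failure probability at most $np^2$. Indeed, one couples the binomial and Poisson totals and uses the same independent locations.

Two Poisson processes of finite intensity can be coupled with failure probability at most the total variation norm of the difference of their intensities, by sharing the common part.

The Mecke formula [14, Chapter 4] states that, for nonnegative measurable $\varphi$,
$$E\sum_{\omega\in\Pi}\varphi(\omega,\Pi\setminus\{\omega\})=\int E\varphi(\omega,\Pi)\,\nu(d\omega).$$
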